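\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbf{C}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On Uniform Recovery from Random Fourier Samples\\ on Finite Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
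\maketitle

\begin{abstract}
Let $G$ be any finite abelian group, of order $N$. For $2\le s\le\sqrt N$ we determine, up to absolute constants, how many random rows of the Fourier matrix of $G$ are needed for $\ell^1$-minimization to recover all $s$-sparse vectors. The answer is $s\ln(N\Sub(s))$, where $\Sub(s)$ is the number of subgroups of $G$ of order at most $s$. For $G=\Z_q^d$ this is of order $sd\ln(qs)$, which runs from $s\ln N$ for cyclic groups to $s\ln s\ln N$ for Walsh matrices. Sufficiency holds for all $s\le N$, with stable and robust recovery. It follows from a lower isometry estimate for all vectors of low entropy. We do not prove the corresponding upper isometry estimate.
\end{abstract}

\section{Introduction}

Uniform recovery from Fourier samples is one of the original problems of compressive sensing. One draws $m$ random rows of an $N\times N$ Fourier matrix and asks that $\ell^1$-minimization recover every $s$-sparse vector. Cand\`es and Tao \cite{CT} showed that $s$ times a power of $\ln N$ rows suffice. Rudelson and Vershynin \cite{RV} lowered the power and recorded the conjecture that the right order is $s\ln N$. Andersson and Str\"omberg \cite{AS} treated bounded orthonormal systems with explicit constants, and extended the theorem from sparse vectors to vectors of \emph{low entropy}.

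These arguments use only that the characters are bounded and orthonormal, so they give the same bound on every group. Such a bound cannot reach $s\ln N$, because the group $\Z_2^d$ requires an extra factor $\ln s$ \cite{BLLMR}. This leaves the question of what each particular group requires. We show that for every finite abelian group $G$ of order $N$, and $2\le s\le\sqrt N$, the number of samples needed is
\begin{equation}\label{eq:answer}
m\asymp s\ln\big(N\cdot\#\{\text{subgroups of $G$ of order at most $s$}\}\big),
\end{equation}
with constants that do not depend on $G$. Subgroups thus account for the whole excess over $s\ln N$.

Section \ref{sec:cmp} relates this to earlier work. Section \ref{sec:prel} contains the definitions and ends with the necessity half of \eqref{eq:answer}, which is proved in the appendix. Section \ref{sec:lem} develops the two main tools, a covering lemma for sets of large additive energy and an uncertainty principle for random sums. The sufficiency half is proved in section \ref{sec:main}.

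\section{Comparisons with previous results}\label{sec:cmp}

The bound $s(\ln s)^3\ln N$ of \cite{CGV,AS} was followed by those of Bourgain \cite{Bou} and of Haviv and Regev \cite{HR}. The best result known to us is the following, stated in our notation.

\begin{theorem}[Burstein, Iosevich and Krause \cite{BIK}, Theorem 1.6]\label{thm:BIK}
Consider an $N\times N$ matrix with orthogonal columns and entries of modulus one. If
\[
C_\delta\, s\ln(2s)\ln(2\e N/s)\le m\le N/2,
\]
then with high probability $m$ random rows, divided by $\sqrt m$, preserve $\|x\|_2^2$ up to a factor $1\pm\delta$ for all $x$ with $\|x\|_1^2\le s\|x\|_2^2$.
\end{theorem}

By B{\l}asiok, Lopatto, Luh, Marcinek and Rao \cite{BLLMR} this order is optimal for $\Z_2^d$ in a wide range of $s$. The lower bound available for a general group is $s\ln(N/s)$, which holds for all matrices \cite{FR}. For $s\le\sqrt N$ the two bounds differ by a factor $\ln s$, and \eqref{eq:answer} closes this gap for each group. The improvement on theorem \ref{thm:BIK} is the full factor $\ln s$ for groups with a bounded number of generators, and for $\Z_q^d$ with $q\ge s$ and arbitrary $d$. Intermediate orders also occur; see table \ref{tab}.

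In some respects the earlier results say more. They are two-sided, while we prove only the lower isometry estimate, which is the one that recovery needs. We do not replace $\ln N$ by $\ln(N/s)$, and unlike \cite{AS} we do not compute the constants.

Several ingredients are borrowed. Maurey's empirical method is used as in \cite{RV,AS}. Carrying one entropy potential through all amplitude levels is an idea of \cite{BIK}, and our lower bound extends the second moment argument of \cite{BLLMR}. A similar difference between $\Z_N$ and $\Z_2^d$ was found for random Cayley graphs by Green \cite{Gr}, by counting sets with small sumset. The new point is lemma \ref{lem:key}. A direct use of Maurey's method gives an entropy bound with a product of two logarithms, and the lemma replaces this product by the logarithm in \eqref{eq:answer}.

\section{Preliminaries}\label{sec:prel}

The letters $C,c$ denote positive absolute constants that may change from line to line, and $u\lesssim v$ means $u\le Cv$.

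\subsection{Sparsity and entropy}

A vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries. We write $\sigma_s(x)_1$ for the $\ell^1$-distance from $x$ to the set of such vectors.

\begin{definition}
A matrix $\bA$ has the \emph{null space property} of order $s$ if $\|x1_S\|_1<\|x\|_1/2$ for every nonzero $x\in\ker\bA$ and every set $S$ with $|S|\le s$.
\end{definition}

This property holds if and only if every $s$-sparse $x$ is the unique minimizer of $\|z\|_1$ subject to $\bA z=\bA x$ \cite[Chapter 4]{FR}. Following \cite{AS}, the \emph{entropy} of $x\ne0$ is $\Ent(x)=\|x\|_1^2/\|x\|_2^2$. It is at most $s$ when $x$ is $s$-sparse.

\subsection{Characters and subgroups}

Throughout, $G$ is an abelian group of order $N\ge2$ and $\Gamma\cong G$ is its group of characters. Both are written additively. For $t\ge1$ let $\Sub(t)$ be the number of subgroups of order at most $t$. By duality this is also the number of subgroups of index at most $t$. Put
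\[
\cL(t)=\ln(N\Sub(t)).
\]

\begin{proposition}\label{prop:sub}\
\begin{enumerate}
\item $\Sub(t)\le N^{\log_2t}$, and $\cL(ut)\le(2+\log_2u)\cL(t)$ for $u\ge1$.
\item Suppose that $G$ is generated by $d$ elements. A given subgroup has at most $t^d$ subgroups of index $t$, and it has index $t$ in at most $t^d$ subgroups. For prime $t$ both numbers are also at most $N$. In particular $\Sub(t)\le t^{d+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Two nested subgroups are joined by a chain with prime indices. Each step of the chain adds one generator and at least doubles the order, which gives 1. A step of index $p$, in either direction, is specified by an element of order $p$ in a group with at most $d$ generators and at most $N$ elements. This gives 2.
\end{proof}

\begin{definition}
Let $T_1,\dots,T_m$ be independent and uniform in $G$. The \emph{random Fourier matrix} of $G$ is $\bA=m^{-1/2}(a(T_i))_{i\le m,\,a\in\Gamma}$, acting on $\C^\Gamma$.
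\end{definition}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that if $2\le s\le\sqrt N$ and $m\le cs\cL(s)$, then with probability at least $1-C/\ln N$ the matrix $\bA$ fails the null space property of order $s$.
\end{theorem}

\section{Preparatory lemmas and inequalities}\label{sec:lem}

In this section norms are taken with respect to counting measure, and $F$ is the unitary Fourier transform, $Fy(a)=N^{-1/2}\sum_ty(t)\overline{a(t)}$. We fix $0<\eps<1$ and integers $1\le s,b\le N$, and put
\begin{gather*}
\cX_s=\{x\in\C^\Gamma:|\supp x|\le s,\ \|x\|_\infty\le s^{-1/2}\},\\
\cY_b=\{y\in\C^G:|\supp y|\le b,\ \|y\|_\infty\le b^{-1/2}\},\qquad K=\frac{bs}N.
\end{gather*}
We use two norms on $\C^\Gamma$,
\[
\|z\|_{[s]}=\max_{x\in\cX_s}|\langle z,x\rangle|=s^{-1/2}\max_{|S|\le s}\|z1_S\|_1,\qquad
\|z\|_{(s)}=\max_{|S|\le s}\|z1_S\|_2 .
\]

\subsection{Covering and packing estimates}

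For $y\in\cY_b$ and $\omega\in\{\pm1,\pm\mathrm i\}$ put $y_\omega=\max(\re\bar\omega y,0)$, so that $y=\sum_\omega\omega y_\omega$. Draw a word of $M$ independent symbols. Each symbol equals $(t,\omega)$ with probability $y_\omega(t)/(2\sqrt b)$ and is blank with the remaining probability. Thus a given $t$ occurs with probability at most $1/b$. The \emph{Maurey approximation} of $y$ is
\[
\tilde y=\frac{2\sqrt b}M\sum_j\omega_j1_{\{t_j\}},
\]
where blanks contribute zero. It satisfies $\EV\tilde y=y$ and
\begin{equation}\label{eq:maurey}
F\tilde y(a)=\frac2M\sqrt{\frac Ks}\,\sum_j\omega_j\overline{a(t_j)}.
\end{equation}
For $x\in\cX_s$ we define $\tilde x$ in the same way.

\begin{lemma}\label{lem:maurey}
Let $K\ge\eps^2$, $A_0\subset\Gamma$ and $B_0\subset G$. The vectors $Fy$ with $y\in\cY_b$, $\supp y\subset B_0$ and $\|1_{A_0^c}Fy\|_{[s]}\le2\eps$ can be covered by
\[
\exp\big(C\eps^{-2}K\ln(\e+|A_0|/s)\ln(\e+|B_0|/b)\big)
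\]
balls of radius $6\eps$ in $\|\cdot\|_{[s]}$.
\end{lemma}

\begin{proof}
Put $z=F(\tilde y-y)$. By \eqref{eq:maurey} and Hoeffding's inequality,
\[
\EV\exp\big(csM|z(a)|^2/K\big)\le2\quad\text{for each }a.
\]
Jensen's inequality, applied to the average of the $s$ largest entries of $|z|1_{A_0}$, then gives
\[
\EV\exp\big(cM\|z1_{A_0}\|_{[s]}^2/K\big)\le1+2|A_0|/s .
\]
Call a word good for $y$ if $\|z1_{A_0}\|_{[s]}\le\eps$. For $M=\lceil C\eps^{-2}K\ln(\e+|A_0|/s)\rceil$ the random word is good with probability at least $1/2$.

Now consider the reference measure under which each symbol is blank with probability $1/2$ and otherwise uniform in $B_0\times\{\pm1,\pm\mathrm i\}$. The good words for $y$ have reference measure at least $\frac12R^{-M}$, where $R=2+8|B_0|/b$. A maximal family of vectors with disjoint sets of good words therefore has at most $2R^M$ members. Every $y$ shares a good word with some member $y_0$, and then $\|F(y-y_0)\|_{[s]}\le2\eps+4\eps$.
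\end{proof}

With $A_0=\Gamma$ and $B_0=G$ the lemma produces two logarithms. The rest of this section supplies smaller sets $A_0$ and $B_0$, first for small $K$ and then for large $K$.

\subsection{Sets of large additive energy}

The \emph{energy} $E(A)$ is the number of solutions of $a_1+a_2=a_3+a_4$ in $A$. The quantity $E(A)^{1/4}$ is a multiple of the $\ell^4$-norm of the Fourier transform of $1_A$, so it is subadditive on disjoint sets. For $x\in\cX_s$ and $y\in\cY_b$ we have $\|y\|_{4/3}^4\le b$ and $\|F^*x\|_4^4\le E(\supp x)/(Ns^2)$. By H\"older's inequality and symmetry,
\begin{equation}\label{eq:holder}
|\langle Fy,x\rangle|^4\le K\min\Big(\frac{E(\supp x)}{s^3},\frac{E(\supp y)}{b^3}\Big).
\end{equation}

A \emph{coset progression} of rank $r$ is a set $H+\{\sum_{i\le r}l_ig_i:l_i\in\Z,\ |l_i|\le L_i\}$, where $H$ is a subgroup. We quote two theorems, valid in every abelian group for $\kappa\ge1$.
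\begin{itemize}
\item (Reiher and Schoen \cite{RS}.) If $E(A)\ge|A|^3/\kappa$, then some $A'\subset A$ has $|A'|\ge|A|/(2\sqrt\kappa)$ and $|A'-A'|\le C\kappa^4|A'|$.
\item (Sanders \cite[Theorem 1.1]{San}.) If $|A-A|\le\kappa|A|$, then $2A-2A$ contains a coset progression of rank at most $C\ln^6(2\kappa)$ and size at least $\exp(-C\ln^7(2\kappa))|A|$.
\end{itemize}

In the next lemma it is essential that the logarithm of the size of the family is linear in $\kappa$.

\begin{lemma}\label{lem:energy}
Let $Z$ be $G$ or $\Gamma$. Let $n\ge1$ be an integer, $\nu=\min(n,\lceil N/n\rceil)$ and $\kappa\ge2$. There is a family of at most $\exp(C\kappa\cL(\nu))$ subsets of $Z$, each of size at most $n\exp(C\ln^8(2\kappa))$, with the following property. For every $A\subset Z$ with $|A|\le n$, some member $D$ satisfies
\[
E(A\setminus D)\le Cn^3/\kappa.
\]
\end{lemma}

\begin{proof}
If $\kappa\ge n$ we take all sets of size at most $n$. So assume that $\Delta:=\lceil n^2/\kappa\rceil\ge n$. Let $L=C\ln^7(2\kappa)$, and write $\langle\Lambda\rangle_l$ for the set of sums of at most $l$ elements of $\Lambda\cup(-\Lambda)$. Our family consists of all sets
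\[
D=\langle\Lambda\rangle_{CL}+Q,\qquad|\Lambda|\le C\kappa,
\]
where $Q$ is a union of at most $2\sqrt\kappa$ coset progressions, each of rank at most $L$ and of size between $\e^{-L}n$ and $\e^Ln$. These sets have the required size.

\emph{Counting the family.} The subgroup $H$ of such a progression has order at most $\e^Ln$. Moreover, $H$ and the generators $g_i$ span a subgroup $H'$ of index at most $\e^LN/n$, and $H$ is the common kernel of at most $L$ characters of $H'$. By the first or the second description, there are at most $\Sub(\e^L\nu)N^L$ choices of $H$. There are therefore at most $\exp(CL\cL(\nu))$ progressions. Since $L\sqrt\kappa\lesssim\kappa$, the family has at most $\exp(C\kappa\cL(\nu))$ members.

\emph{Choice of $Q$.} We remove subsets of $A$ for as long as the remainder has energy at least $n^3/\kappa$. If the remainder has size $n'$, we apply \cite{RS} with parameter $\kappa(n'/n)^3$. This gives a subset $A'$ with $|A'|\ge n/(2\sqrt\kappa)$ and $|A'-A'|\le C\kappa^4|A'|$, which we remove.

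Let $P\subset2A'-2A'$ be the progression given by \cite{San}. The Pl\"unnecke--Ruzsa inequalities \cite{TV} bound $|A'+P|$ and the size of the fourfold sumset $4P$ by $\kappa^C|A'|$. By Ruzsa's covering lemma, $A'$ is covered by $|A'+P|/|P|$ translates of $P-P$.

Let $Q$ be the union of the progressions $4P$, of which there are at most $2\sqrt\kappa$. Let $A_1$ be the union of the removed sets. Then $E(A\setminus A_1)<n^3/\kappa$, and $A_1$ has a partition into at most $\e^L$ \emph{parts} such that all differences within a part lie in $Q$.

\emph{Claim.} If $A_2\subset A_1$ and $E(A_2)>192n\Delta$, then there are a nonempty set $A_3\subset A_2$ and a set $\Lambda'$ such that
\[
|\Lambda'|\le C\kappa|A_3|/n,\qquad A_3\subset\langle\Lambda'\rangle_{CL}+Q.
\]
The lemma follows by removing such sets $A_3$ from $A_1$ for as long as possible and letting $\Lambda$ be the union of the sets $\Lambda'$. We prove the claim in three steps.

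\emph{Step 1: quadruples of bounded degree.} Let $V\subset A_2$ be minimal subject to $E(V)>192|V|\Delta$, and put $v=|V|$. By a \emph{quadruple} we mean a four-element subset of $V$ that can be ordered so that $a_1+a_2=a_3+a_4$. Three points lie in at most $3$ quadruples, and two points lie in at most $2n$.

Let $\cQ$ be a maximal family of quadruples in which every point has degree at most $\Delta$, and let $V_0$ be the set of points of degree exactly $\Delta$. Every quadruple inside $V\setminus V_0$ belongs to $\cQ$. Also, at most $6v^2$ solutions of the equation have a repeated entry. Hence
\[
E(V\setminus V_0)\le24|\cQ|+6v^2\le12v\Delta.
\]
Subadditivity gives $E(V_0)\ge12v\Delta$, and the minimality of $V$ then gives $|V_0|\ge v/16$. Thus $|\cQ|\ge v\Delta/64$.

\emph{Step 2: a labelled graph.} Call a pair of points \emph{heavy} if it lies in more than $50\sqrt\Delta$ members of $\cQ$. A point belongs to at most $3\sqrt\Delta/50$ heavy pairs. So the number of members containing two intersecting heavy pairs is at most $\frac32v(3\sqrt\Delta/50)^2\le v\Delta/128$.

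Every other member can be split into two pairs $\{a,a'\}$ and $\{g,g'\}$ so that none of the four pairs between them is heavy. We regard it as an edge $aa'$ with \emph{label} $\{g,g'\}$. Note that $a'=\pm a\pm g\pm g'$ for some signs.

The resulting multigraph has at least $v\Delta/128$ edges. Repeatedly delete vertices of degree less than $\Delta/256$. At least $v\Delta/256$ edges survive, so the surviving vertex set $V'$ has $|V'|\ge v/128$. Call $U\subset V'$ \emph{small} if $|U|<u_0:=\Delta/(1024n)$. Edge multiplicities are at most $2n$, so at least $\Delta|U|/512$ edges leave a small set $U$.

\emph{Step 3: growth along random labels.} Select each point of $V$ independently with probability $\Delta^{-1/2}$. Call an edge \emph{active} if both points of its label are selected. This has probability $1/\Delta$.

Given that an edge is active, the expected number of active edges at either of its endpoints is at most $3+100+1$. The three terms count the edges whose labels share two, one and no points with the given label. The second term is bounded because an endpoint and a label point never form a heavy pair.

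Let $U$ be small, and let $U^+$ consist of $U$ and its neighbours along active edges. Writing $\deg$ for the active degree, we have
\[
\min\big(|U|,|U^+\setminus U|\big)\ge\sum_{\substack{aa'\text{ active}\\a\in U,\ a'\notin U}}\frac1{\deg a+\deg a'}.
\]
By Jensen's inequality the right side has expectation at least $|U|/(512\cdot208)$. Therefore
\begin{equation}\label{eq:growth}
\EV\ln(|U^+|/|U|)\ge c_0>0\qquad\text{for every nonempty small }U.
\end{equation}

For $a\in V'$ let $U_0(a)$ be the intersection of $V'$ with the part containing $a$. Put $U_{r+1}(a)=U_r(a)^+$. Each round uses a fresh selection, which is common to all $a$. Since there are at most $\e^L$ parts,
\[
\sum_{a\in V'}\ln\big(|V'|/|U_0(a)|\big)\le L|V'|.
\]
The sets $U_r(a)$ increase with $r$. So by \eqref{eq:growth}, after $T=\lceil4L/c_0\rceil$ rounds the expected number of $a$ with $U_T(a)$ small is at most $|V'|/4$.

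Make one last selection, with probability $\min(1,1/u_0)$. It meets any given nonempty set that is not small with probability at least $1/2$. Let $\Lambda'$ be the set of all points ever selected. By construction $U_T(a)\subset\pm a+Q+\langle\Lambda'\rangle_{2T}$. Hence, if $U_T(a)$ meets $\Lambda'$, then $a\in Q+\langle\Lambda'\rangle_{2T+1}$.

Let $A_3$ be the set of such $a$. Then $\EV|A_3|\ge3|V'|/8$, so $|A_3|\ge|V'|/4$ with probability at least $1/6$. On the other hand,
\[
\EV|\Lambda'|\le v\big(T\Delta^{-1/2}+1/u_0\big)\le(T\sqrt\kappa+1024\kappa)\,v/n\lesssim\kappa v/n .
\]
By Markov's inequality, some outcome satisfies the claim.
\end{proof}

\subsection{An uncertainty principle for random sums}

When $K$ is large, the errors of the Maurey approximations on $G$ and on $\Gamma$ behave like freely independent operators, much as in Speicher's central limit theorem \cite{Sp}. As a result, no vector can be concentrated where both errors are large. The identity \eqref{eq:ihara} below is familiar from the theory of free convolution \cite{Ha}.

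For $1\le i,j\le M$ let $U_i$ be multiplication by $a_i\in\Gamma$ and let $V_j$ be translation by $t_j\in G$, both acting on $\C^G$. We allow each operator to be multiplied by a scalar of modulus $1$ or $0$. Put $W_{ij}=a_i(t_j)$ if $U_i$ and $V_j$ are nonzero, and $W_{ij}=0$ otherwise. With independent random signs $\sigma_i,\sigma_j'$ define
\[
\phi_i=\frac{U_i+U_i^*}2,\quad\psi_j=\frac{V_j+V_j^*}2,\quad
\xi=\frac1{\sqrt M}\sum_i\sigma_i\phi_i,\quad\eta=\frac1{\sqrt M}\sum_j\sigma'_j\psi_j .
\]

\begin{lemma}\label{lem:free}
There is an absolute constant $C_1$ with the following property. Suppose that $\max(\|W\|,1)\le\theta M$, where $\theta\le\exp(-C_1(\ln\ln16N)^2)$, and let $\kappa\ge C_1$. Then with probability at least $1-1/N$ the spectral projections satisfy
\[
\|1_{|\xi|>\kappa}\,1_{|\eta|>\kappa}\|\le4/\kappa .
\]
\end{lemma}

\begin{proof}
Put $X=\xi^2-M^{-1}\sum\phi_i^2$ and $Y=\eta^2-M^{-1}\sum\psi_j^2$. Both are self-adjoint and at least $-1$. Let $\ell=\lceil\log_2\ln16N\rceil$, $n=\ell2^\ell$ and $q=4n$. We first show that
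\begin{equation}\label{eq:moment}
\EV\|(XY)^nu\|_2^2\le C_0^{2n}\|u\|_2^2\qquad\text{for every fixed }u\in\C^G,
\end{equation}
with an absolute constant $C_0\ge1$.

\emph{Creation operators.} Consider the $L^2$-space of $\C^G$-valued multilinear polynomials in the signs. Let $\partial_i$ and $\partial'_j$ be the derivatives with respect to $\sigma_i$ and $\sigma_j'$. Multiplication by $\sigma_i$ equals $\partial_i+\partial_i^*$. We have $\partial_i\partial_i^*+\partial_i^*\partial_i=1$, and operators belonging to different signs commute. Put
\[
R=M^{-1/2}\sum_i\phi_i\partial_i^*,\qquad S=M^{-1/2}\sum_j\psi_j\partial_j'^*,\qquad \Theta=M^{-1}\sum_i\phi_i^2\partial_i^*\partial_i .
\]
Then $\xi=R+R^*$. Since the $\phi_i$ commute,
\begin{equation}\label{eq:ccr}
R^*R-RR^*=\frac1M\sum_i\phi_i^2(1-2\partial_i^*\partial_i),\qquad X=R^2+2RR^*+R^{*2}-2\Theta .
\end{equation}
The commutator has norm at most $1$. Corresponding formulas hold for $S$ and $Y$.

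If $u$ has degree at most $q$, then $\sum_i\|\partial_iu\|^2\le q\|u\|^2$, and so $\|R^*u\|\le\sqrt q\|u\|$. Repeated use of \eqref{eq:ccr} gives
\begin{equation}\label{eq:create}
\|R^2u\|\le\|R^*Ru\|+\|Ru\|\le2\|u\|+2\sqrt q\,\|R^*u\|.
\end{equation}

From now on we compress $R$, $S$ and $\Theta$ to the polynomials of degree at most $q$, and we define $X$ and $Y$ by the four-term formula in \eqref{eq:ccr}. This preserves \eqref{eq:create}. It also preserves the action of $(XY)^n$ on constant polynomials. We have $\|R\|,\|S\|\le\sqrt q$ and $\|\Theta\|\le\theta q$. We also have
\begin{equation}\label{eq:orth}
\|S^*R\|=\|R^*S\|\le\theta q .
\end{equation}
To see this, write $\langle Ru,Su'\rangle=M^{-1}\sum_{i,j}\langle\psi_j\phi_i\,\partial_j'u,\partial_iu'\rangle$ and expand $\psi_j\phi_i$ as an average of four terms. Since $V_jU_i=\overline{W_{ij}}\,U_iV_j$, the first of them gives
\[
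\frac1M\Big|\sum_{i,j}\overline{W_{ij}}\,\langle V_j\partial_j'u,U_i^*\partial_iu'\rangle\Big|\le\frac{\|W\|}M\,q\,\|u\|\|u'\|.
\]
The other three are handled in the same way, with $W$ or $\overline W$.

\emph{Products of length $2\ell$.} Expand $(XY)^\ell$ into $4^{2\ell}$ products, each with $2\ell$ factors of norm at most $2q$. Suppose that a product contains a factor of type $\Theta$, or an adjacent pair $S^*R$ or $R^*S$. Then its norm is at most $\theta(2q)^{2\ell}$. All such products together contribute at most $\theta(8q)^{2\ell}$, which is at most $1$ if $C_1$ is large.

Each remaining product has the following form, read from the left. It begins with factors $R^2,S^2$, continues with at most one factor $2RR^*$ or $2SS^*$, and ends with factors $R^{*2},S^{*2}$. There are at most $4\ell+1$ of these.

Let $\gamma_k$ be the larger norm of the two alternating products of $k$ factors $R^2,S^2$. Then $\gamma_1\le q$. By \eqref{eq:create} and \eqref{eq:orth},
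\[
\gamma_{k+1}\le2\gamma_k+2\theta q^{k+1}\le2\gamma_k+1\qquad(1\le k<2\ell).
\]
Hence $\gamma_k\le2^kq$, and the same bound holds for the adjoint products. Since $q\le4^{\ell+1}$,
\[
\|(XY)^\ell\|\le(4\ell+1)\,2q^3\,4^\ell+1\le C_0^\ell .
\]
Raising this to the power $2^\ell$ proves \eqref{eq:moment}.

\emph{Conclusion.} Sum \eqref{eq:moment} over an orthonormal basis and apply Markov's inequality. With probability at least $1-N\e^{-2n}\ge1-1/N$, the random matrix $XY$ has spectral radius at most $\e C_0$. Fix such an outcome.

For $0\le\lambda\le1/\kappa$ put $X_\lambda=\lambda X(1+\lambda X)^{-1}$, and define $Y_\lambda$ similarly. Then
\begin{equation}\label{eq:ihara}
(1+\lambda X)(1-X_\lambda-Y_\lambda)(1+\lambda Y)=1-\lambda^2XY,
\end{equation}
and the right side is invertible if $C_1$ is large. The self-adjoint matrix $1-X_\lambda-Y_\lambda$ equals $1$ at $\lambda=0$ and is never singular, so it stays positive.

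Take $\lambda=1/\kappa$. The function $X_\lambda$ on $G$ is at least $-2/\kappa$ everywhere, and at least $1-1/\kappa$ where $|\xi|>\kappa$. The same holds for $Y_\lambda$ on the Fourier side. Therefore $1_{|\xi|>\kappa}+1_{|\eta|>\kappa}\le1+4/\kappa$. This proves the lemma, because nonzero orthogonal projections satisfy $\|\Pi+\Pi'\|\ge1+\|\Pi\Pi'\|$.
\end{proof}

\begin{lemma}\label{lem:large}
There is an absolute constant $C_2$ with the following property. Suppose that
\begin{equation}\label{eq:largeK}
K\ge C_2\eps^{-2}\qquad\text{and}\qquad\ln K\ge C_2(\ln\ln16N)^2 .
\end{equation}
Call $(x,y)\in\cX_s\times\cY_b$ \emph{admissible} if $|\langle Fy,x\rangle|\ge\eps$ and $|Fy|\ge\eps/\sqrt s$ on $\supp x$. Then there is a family of at most $N^{CK/\eps^4}$ pairs of sets $(A^+,B^+)$, with $|A^+|\le16s/\eps^2$ and $|B^+|\le16b/\eps^2$, such that for every admissible $(x,y)$ some member satisfies
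\[
|A^+\cap\supp x|\ge\eps^2s/400\qquad\text{or}\qquad|B^+\cap\supp y|\ge\eps^2b/400 .
\]
\end{lemma}

\begin{proof}
Take independent Maurey approximations $\tilde x,\tilde y$ with $M=\lceil CK/\eps^4\rceil$. Define the error sets
\[
A^\circ=\Big\{|F(\tilde y-y)|>\frac\eps{8\sqrt s}\Big\},\qquad B^\circ=\Big\{|F^*(\tilde x-x)|>\frac\eps{8\sqrt b}\Big\}.
\]
Call the pair of words \emph{good} for $(x,y)$ if
\begin{equation}\label{eq:good}
\|x1_{A^\circ}\|_2+\|y1_{B^\circ}\|_2+\|1_{A^\circ}F1_{B^\circ}\|\le\eps/20 .
\end{equation}

We first show that good words exist. By \eqref{eq:maurey}, $A^\circ=\{|\zeta|>\kappa\}$, where $\kappa=\frac\eps{16}\sqrt{M/K}$ and $\zeta(a)$ is $M^{-1/2}\sum_j\omega_j\overline{a(t_j)}$ minus its mean. The set $B^\circ$ has the same form. Since $\EV|\zeta(a)|^2\le1$, the first two terms of \eqref{eq:good} have expectation at most $1/\kappa$ each.

For the third term let $\zeta'$ be an independent copy of $\zeta$. Chebyshev's inequality gives, pointwise on $\Gamma$,
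\[
1_{|\zeta|>\kappa}\le2\,\EV'1_{|\zeta-\zeta'|>\kappa/2}.
\]
We may insert random signs in $\zeta-\zeta'$ without changing its distribution. Then we separate the two samples, and their real and imaginary parts. This bounds the last indicator by a sum of four indicators $1_{|\eta|>\kappa/8}$, with $\eta$ as in lemma \ref{lem:free} after conjugation by $F$. We treat $B^\circ$ in the same way.

For nonnegative diagonal matrices $g,h$, the norm $\|gFh\|$ is increasing and convex in each of them. Hence $\EV\|1_{A^\circ}F1_{B^\circ}\|$ is at most $4$ times a sum of $16$ terms of the form $\EV\|1_{|\xi|>\kappa/8}1_{|\eta|>\kappa/8}\|$.

It remains to bound the matrix $W$ in each of these terms. Let $p(a)\le1/s$ and $p'(t)\le1/b$ be the probabilities with which $a$ and $t$ occur in a symbol. Expanding the trace and using Parseval's identity,
\[
\EV\operatorname{tr}(WW^*)^2\le2M^3+M^4\sum_{t,t'}p'(t)p'(t')\Big|\sum_ap(a)\,a(t-t')\Big|^2\le2M^3+M^4\frac N{bs}.
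\]
This is at most $3M^4/K$. So $\|W\|\le K^{-1/8}M$ except with probability $3K^{-1/2}$. By lemma \ref{lem:free} and $K\le N$, the left side of \eqref{eq:good} has expectation at most $C/\kappa+CK^{-1/2}$. This is at most $\eps/20$ when the constants in $M$ and in \eqref{eq:largeK} are large.

There are at most $(4N+1)^{2M}$ pairs of words. For each one that is good for some $(x_0,y_0)$, fix such a pair $(x_0,y_0)$ and put into our family the sets
\[
A^+=\{|Fy_0|\ge\eps/(4\sqrt s)\},\qquad B^+=\{|F^*x_0|\ge\eps/(4\sqrt b)\}.
\]
Their sizes are as stated, by Parseval's identity.

Let $(x,y)$ be admissible. Choose good words for it, and let $(x_0,y_0)$ be the pair fixed for these words, with error sets $A_0^\circ,B_0^\circ$. Let $y'$ be the restriction of $y$ to $\{|F^*x|\ge\eps/(2\sqrt b)\}$. Then $|\langle Fy',x\rangle|\ge\eps/2$. The two pairs have the same Maurey approximations, so
\[
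\supp x\subset A^\circ\cup A_0^\circ\cup A^+,\qquad\supp y'\subset B^\circ\cup B_0^\circ\cup B^+ .
\]
If the conclusion failed, $x$ would have norm at most $\eps/10$ outside $A_0^\circ$, and $y'$ would have norm at most $\eps/10$ outside $B_0^\circ$. Then
\[
|\langle Fy',x\rangle|\le\frac\eps{10}+\frac\eps{10}+\|1_{A_0^\circ}F1_{B_0^\circ}\|<\frac\eps2,
\]
a contradiction.
\end{proof}

\section{Uniform recovery theorem}\label{sec:main}

The group enters the proof only through the following entropy estimate. We prove it at the end of the section.

\begin{lemma}\label{lem:key}
For all integers $1\le s,b\le N$ and all $0<\eps<1$, the set $F\cY_b$ can be covered by at most
\[
\exp\Big(C\eps^{-C}\,\frac{bs}N\,\cL(s)\Big)
\]
balls of radius $\eps$ in the norm $\|\cdot\|_{(s)}$.
\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $G$ be a finite abelian group of order $N\ge2$, let $1\le s\le N$ be an integer and let $0<\delta,\rho<1$. If
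\[
m\ge C\delta^{-C}s\big(\ln N+\ln\Sub(s)+\ln(1/\rho)\big),
\]
then with probability at least $1-\rho$ the random Fourier matrix satisfies
\[
\|\bA x\|_2^2\ge(1-\delta)\|x\|_2^2\qquad\text{for all }x\in\C^\Gamma\text{ with }\Ent(x)\le s .
\]
\end{theorem}

\begin{proof}
It is enough to prove the estimate with $1-C\delta$ in place of $1-\delta$, for $\delta\le1/2$. Let $P$ denote the average over $G$ and $P_m$ the average over $T_1,\dots,T_m$. For functions on $G$ we now write $\langle u,f\rangle=P(u\bar f)$, $\|u\|^2=P|u|^2$ and $\hat u(a)=P(u\bar a)$. We must bound $P_m|f|^2$ from below on the class
\[
\mathcal F=\{f:\|f\|=1,\ \|\hat f\|_1\le\sqrt s\}.
\]
Put $\lambda_j=2^{-j}\sqrt s$ for $0\le j\le J$, where $J$ is the first index with $\lambda_J^2\le\delta$. Note that $|f|\le\lambda_0$.

\emph{Step 1: sets containing the large values of $f$.} We construct probability measures $\pi_j$ on the subsets of $G$, independent of $f$. For each $f\in\mathcal F$ we construct sets $D_0,\dots,D_J$ such that $w=w_f=2\max_j\lambda_j1_{D_j}$ satisfies
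\begin{gather}
P\min(|f|,w)^2\ge1-2\delta,\qquad\sum_j\lambda_j^2P(D_j)\le C,\label{eq:w1}\\
\sum_j\lambda_j^2\ln\frac1{\pi_j(D_j)}\le C\delta^{-C}s\cL(s).\label{eq:w2}
\end{gather}

We use a variant of the linearized Bregman iteration \cite{YOGD}. For a function $v$ on $G$ define $\mathcal Sv$ by soft thresholding,
\[
\widehat{\mathcal Sv}=\sgn(\hat v)\max(|\hat v|-s^{-1/2},0),
\]
and put $\Psi(v)=\re\langle v,f\rangle-\frac12\|\mathcal Sv\|^2$. Since $f\in\mathcal F$, we have $\Psi(v)\le1+\|\mathcal Sv\|-\frac12\|\mathcal Sv\|^2\le\frac32$. The gradient of $\frac12\|\mathcal Sv\|^2$ is the $1$-Lipschitz map $\mathcal S$. Hence
\[
\Psi(v+u)\ge\Psi(v)+\re\langle u,f-\mathcal Sv\rangle-\tfrac12\|u\|^2 .
\]

Let $L=\lceil1024/\delta\rceil$. Starting from $v=0$, perform $L$ updates at each level $i=0,1,\dots,J$ in turn. An update at level $i$ replaces $v$ by $v+u$, where
\[
u=\frac{\lambda_i}8\,\sgn(f-\mathcal Sv)\,1_{|f-\mathcal Sv|>\lambda_i/8}.
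\]
It raises $\Psi$ by at least $\frac12\|u\|^2$. So $\sum\|u\|^2\le3$, the sum being over all updates. Let $v_j$ be the value of $v$ just before the update of smallest norm at level $j$. Then
\begin{equation}\label{eq:bad1}
\sum_j\lambda_j^2P\big(|f-\mathcal Sv_j|>\lambda_j/8\big)\le192/L .
\end{equation}
Pointwise we have $|v_j|\le2L\max|u|$, and so $\|v_j\|^2\le12L^2$.

Next we replace $v_j$ by a function with a short description. A nonzero update $u$ at level $i$ has constant modulus on its support, whose size is $b=64N\|u\|^2/\lambda_i^2$. Thus $\hat u/\|u\|\in F\cY_b$. Put $\eps_r=1/(100L^2(r+1)^2)$. For each update occurring in $v_j$, replace $\hat u/\|u\|$ by a nearest centre of a fixed covering of radius $\eps_{j-i}$ given by lemma \ref{lem:key}. Let $v_j'$ be the resulting sum, and set
\[
D_j=\{|\mathcal Sv_j'|\ge\lambda_j/2\}.
\]

The set $D_j$ is determined by the number of updates in $v_j$, their support sizes and the chosen centres. Let $\pi_j$ be the law of the set obtained by making these choices successively and uniformly at random. Then
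\[
\ln\frac1{\pi_j(D_j)}\lesssim(j+1)L\ln N+s\cL(s)\sum_{i\le j}\eps_{j-i}^{-C}\lambda_i^{-2}\sum_{u\text{ at level }i}\|u\|^2 .
\]
Multiply by $\lambda_j^2=4^{i-j}\lambda_i^2$ and sum over $j$. This gives \eqref{eq:w2}.

To bound the error, let $\beta_i$ be the sum of $\|u\|$ over the updates at level $i$, so that $\sum\beta_i^2\le3L$. Then $\alpha_j:=\|\hat v_j-\hat v_j'\|_{(s)}\le\sum_{i\le j}\eps_{j-i}\beta_i$. Young's inequality gives $\sum\alpha_j^2\le12L\eps_0^2$, and in particular $\alpha_j<1/2$.

The coefficient of $\mathcal Sv_j-\mathcal Sv'_j$ at $a$ vanishes unless $|\hat v_j(a)|$ or $|\hat v_j(a)-\hat v'_j(a)|$ is at least $1/(2\sqrt s)$. The former holds for at most $48L^2s$ characters and the latter for at most $s$. Therefore $\|\mathcal Sv_j-\mathcal Sv_j'\|^2\le49L^2\alpha_j^2$, and the sum of these numbers is at most $1/L$. By \eqref{eq:bad1} and Chebyshev's inequality, the sets $E_j=\{|f-\mathcal Sv_j'|>\lambda_j/4\}$ satisfy
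\[
\sum_j\lambda_j^2P(E_j)\le256/L\le\delta/4 .
\]

If $\lambda_j\le|f(t)|\le2\lambda_j$ and $t\notin E_j$, then $w(t)\ge|f(t)|$. The points with $|f|<\lambda_J$ contribute at most $\delta$ to $P|f|^2$. This proves the first part of \eqref{eq:w1}. The second part follows from $D_j\subset E_j\cup\{|f|\ge\lambda_j/4\}$.

\emph{Step 2: the empirical process.} Put $g_f=\min(|f|,w_f)^2$ and $Z=\sup_f(P-P_m)g_f$. By symmetrization,
\[
\EV Z\le\frac2m\,\EV\sup_f\sum_i\sigma_ig_f(T_i).
\]
We use the following consequence of Jensen's inequality, valid for any countable family of random variables:
\begin{equation}\label{eq:max}
\text{if }\EV\e^{Y_k}\le1\text{ for all }k\text{ and }\sum_k\e^{-c_k}\le1,\text{ then }\EV\sup_k(Y_k-c_k)\le0 .
\end{equation}

Condition on the sample and write $w_i=w_f(T_i)$. We approximate the values $f(T_i)$ by entropic descent, as in \cite{BIK}. The function $f$ is the mean of a probability measure $\mu_f$ on the $4N$ functions $\varphi=2\sqrt s\,\omega a$, where $\omega\in\{\pm1,\pm\mathrm i\}$ and $a\in\Gamma$. We maintain a second measure $\mu$ on these functions, initially uniform, and we write $h$ for its mean.

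Visit the indices with $w_i>0$ in order of decreasing $w_i$, breaking ties by $i$. At index $i$, as long as some $\omega$ has $\re\bar\omega(f-h)(T_i)>\delta w_i$, multiply $\mu(\varphi)$ by $\exp(\beta\re\bar\omega\varphi(T_i))$ and normalize, where $\beta=\delta w_i/(4s)$. By Hoeffding's lemma, each such correction lowers the relative entropy of $\mu_f$ with respect to $\mu$ by at least
\[
\beta\delta w_i-2\beta^2s=\delta^2w_i^2/(8s).
\]
So if $n_i$ corrections are made at index $i$, then
\begin{equation}\label{eq:budget}
\sum_in_iw_i^2\le8\delta^{-2}s\ln(4N).
\end{equation}
On leaving index $i$ we have $|(f-h)(T_i)|\le2\delta w_i$. The number $z_i=\min(|h(T_i)|,w_i)^2$, computed at that moment, satisfies $|z_i-g_f(T_i)|\le4\delta w_i^2$.

The \emph{record of level $j$} consists of $D_0,\dots,D_j$ and, for each $i$ with $w_i\ge2\lambda_j$, the list of the $n_i$ values of $\omega$ used there. It determines the set $I_j=\{i:w_i=2\lambda_j\}$ and the numbers $z_i$ for $i\in I_j$. Give it the cost
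\[
c_j=\sum_{j'\le j}\ln\frac1{\pi_{j'}(D_{j'})}+\sum_{i:\,w_i\ge2\lambda_j}\Big(\ln\frac1{1-\delta^2}+n_i\ln\frac4{\delta^2}\Big).
\]
The sum of $\e^{-c_j}$ over all records of level $j$ is at most $1$. For each $j$ apply \eqref{eq:max} to the variables
\[
\frac\delta{4\lambda_j^2}\sum_{i\in I_j}\sigma_iz_i-\frac{\delta^2}2|I_j|,
\]
indexed by the records. Multiplying by $4\lambda_j^2/\delta$ and summing over $j$, we obtain
\begin{align*}
\EV_\sigma\sup_f\sum_i\sigma_ig_f(T_i)&\le\sup_f\Big(5\delta\sum_iw_i^2+\frac4\delta\sum_j\lambda_j^2c_j\Big)\\
&\lesssim\delta\sup_f\sum_iw_i^2+\delta^{-C}s\cL(s).
\end{align*}
The last step uses $\sum_{j\ge j'}\lambda_j^2\le2\lambda_{j'}^2$, together with \eqref{eq:w2} and \eqref{eq:budget}.

Now apply \eqref{eq:max} to the variables $mP_m(D)-2mP(D)$, with costs $\ln(1/\pi_j(D))$. By \eqref{eq:w1} and \eqref{eq:w2},
\[
\EV\sup_f\sum_iw_i^2\le4\,\EV\sup_f\sum_j\lambda_j^2\,mP_m(D_j)\lesssim m+\delta^{-C}s\cL(s).
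\]
Our assumption on $m$ therefore gives $\EV Z\lesssim\delta$.

Finally, $0\le g_f\le s$ and $Pg_f^2\le s$. Talagrand's concentration inequality \cite{Bq} shows that with probability at least $1-\rho$,
\[
Z\le2\EV Z+C\sqrt{s\ln(1/\rho)/m}+Cs\ln(1/\rho)/m\lesssim\delta .
\]
On this event $P_m|f|^2\ge P_mg_f\ge1-2\delta-Z\ge1-C\delta$ for all $f\in\mathcal F$.
\end{proof}

\begin{corollary}\label{cor:rec}
Let $1\le s\le N$ and $m\ge Cs(\cL(s)+\ln(1/\rho))$. With probability at least $1-\rho$ the following holds for all $x\in\C^\Gamma$, $\tau\ge0$ and $y\in\C^m$ with $\|\bA x-y\|_2\le\tau$. Every minimizer $x^\#$ of $\|z\|_1$ subject to $\|\bA z-y\|_2\le\tau$ satisfies
\[
\|x-x^\#\|_2\le\max\big(\sigma_s(x)_1/\sqrt s,\ 2\sqrt2\,\tau\big).
\]
In particular $\bA$ has the null space property of order $s$.
\end{corollary}

\begin{proof}
Apply theorem \ref{thm:main} with $\delta=1/2$ and order $\min(16s,N)$, noting that $\cL(16s)\le6\cL(s)$. Suppose that $z=x^\#-x$ is nonzero. Minimality gives $\|z\|_1\le2\sqrt s\|z\|_2+2\sigma_s(x)_1$. If $\Ent(z)>16s$, it follows that $\|z\|_2\le\sigma_s(x)_1/\sqrt s$. Otherwise $\|z\|_2\le\sqrt2\|\bA z\|_2\le2\sqrt2\tau$.
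\end{proof}

Together with theorem \ref{thm:lower} this establishes \eqref{eq:answer}. As an example, take $G=\Z_q^d$ with any integer $q\ge2$, and let $s\le\sqrt N$ and $r=\lfloor\log_qs\rfloor\le d/2$. The graphs of the homomorphisms $\Z_q^r\to\Z_q^{d-r}$ are $q^{r(d-r)}$ distinct subgroups of order at most $s$. On the other hand $\Sub(s)\le s^{d+1}$. Hence $\cL(s)\asymp d\ln(qs)$.

\begin{table}[h!]
\caption{Order of the number of samples needed for uniform recovery by $\ell^1$-minimization, for $2\le s\le\sqrt N$.}\label{tab}
\begin{center}
\begin{tabular}{|l|l|}
\hline
Group & Number of samples\\\hline
$\Z_N$, any $N$ & $s\ln N$\\\hline
$\Z_q^d$ with $q\ge s$, any $d$ & $s\ln N$\\\hline
$\Z_q^d$ in general & $s\ln N\,(1+\ln s/\ln q)$\\\hline
$\Z_2^d$ & $s\ln N\ln s$\\\hline
\end{tabular}
\end{center}
\end{table}

\begin{proof}[Proof of lemma \ref{lem:key}]
We first prove the bound for the norm $\|\cdot\|_{[s]}$, where a radius $C\eps$ is enough. Recall that $K=bs/N$. Since $\|Fy\|_{[s]}\le\sqrt K$, one ball suffices if $K\le\eps^2$. So assume that $K>\eps^2$, and let $y\in\cY_b$.

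\emph{Case 1: \eqref{eq:largeK} fails.} We apply lemma \ref{lem:energy} twice, with $\kappa=CK/\eps^{10}$.

First take $n=b$. We obtain a set $B_0$ with $E(\supp y\setminus B_0)\le\eps^4b^3/K$. By \eqref{eq:holder}, the vector $y_0=y1_{B_0}$ satisfies $\|F(y-y_0)\|_{[s]}\le\eps$.

Next take $n=\lceil s/\eps^2\rceil$ and $A=\{|Fy_0|\ge\eps/\sqrt s\}$. We obtain a set $A_0$ with $E(A\setminus A_0)\le\eps^4s^3/K$. By \eqref{eq:holder} again, $\|1_{A_0^c}Fy_0\|_{[s]}\le2\eps$.

In both applications $\nu\le\lceil s/\eps^2\rceil$, because $N/b=s/K$. So there are at most $\exp(C\eps^{-C}K\cL(s))$ possible pairs $(A_0,B_0)$. For each of them, lemma \ref{lem:maurey} covers the vectors $Fy_0$ by $\exp(C\eps^{-2}K\ln^{16}(2\kappa))$ balls. Since \eqref{eq:largeK} fails,
\[
\ln^{16}(2\kappa)\lesssim(\ln\ln16N)^{32}+\ln^{16}(2/\eps)\lesssim\eps^{-1}\ln N,
\]
and the bound follows.

\emph{Case 2: \eqref{eq:largeK} holds.} Start with $A_0$ and $B_0$ empty, and write $y'=y1_{B_0^c}$. Suppose that $\|1_{A_0^c}Fy'\|_{[s]}>2\eps$. Then there is $x\in\cX_s$, supported outside $A_0$, such that $(x,y')$ is admissible. Take $(A^+,B^+)$ from lemma \ref{lem:large}. If the first alternative of that lemma holds, add $A^+$ to $A_0$. Otherwise add $B^+$ to $B_0$. Repeat this for as long as possible.

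The set $B_0$ is enlarged at most $400/\eps^2$ times. While $B_0$ stays fixed, each step covers at least $\eps^2s/400$ new points of the set $\{|Fy'|\ge\eps/\sqrt s\}$, which has at most $s/\eps^2$ points. So the process stops after at most $C\eps^{-6}$ steps, and then
\[
\|1_{A_0^c}Fy'\|_{[s]}\le2\eps,\qquad|A_0|\le C\eps^{-8}s,\qquad|B_0|\le C\eps^{-4}b .
\]

There are at most $\exp(C\eps^{-10}K\ln N)$ possible pairs $(A_0,B_0)$. Apply lemma \ref{lem:maurey} to $y'$ with the sets $(A_0,G)$, and to $y-y'$ with the sets $(\Gamma,B_0)$. Each time, one of the two logarithms is at most $C\ln(2/\eps)$ and the other is at most $C\ln N$. This proves the bound for $\|\cdot\|_{[s]}$.

\emph{Passage to $\|\cdot\|_{(s)}$.} Let $s_0>s_1>\dots$ be the powers of two in $[1,s]$. The $r$-th largest entry of $|z|$ is at most $\|z\|_{[r]}/\sqrt r$. Hence
\[
\|z\|_{(s)}^2\le\sum_i\|z\|_{[s_i]}^2 .
\]
For each $i$ cover $F\cY_b$ in $\|\cdot\|_{[s_i]}$ with radius $\eps/(4(i+1))$. An intersection of one ball from each covering has diameter at most $\eps$ in $\|\cdot\|_{(s)}$. The logarithm of the number of such intersections is at most
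\[
\sum_iC\big((i+1)/\eps\big)^C2^{-i}K\cL(s)\lesssim\eps^{-C}K\cL(s).\qedhere
\]
\end{proof}

\section{Appendix}

\subsection{Proof of theorem \ref{thm:lower}}

We may assume that $N$ is large. If a real matrix with $m'$ rows recovers all $2k$-sparse vectors by $\ell^1$-minimization, then $m'\ge k\ln(N/4k)/\ln9$ \cite[Theorem 10.11]{FR}. Apply this to the real and imaginary parts of $\bA$, with $k=\lfloor s/2\rfloor$. It shows that the null space property always fails when $m\le cs\ln N$. We may therefore assume that
\begin{equation}\label{eq:many}
\Sub(s)\ge N^{20},\quad\text{so that}\quad\cL(s)\le2\ln\Sub(s)\quad\text{and}\quad s\ge2^{20}.
\end{equation}

\paragraph{Sets that the sample must meet.} Let $p$ be a prime and $S$ an integer with $S\le s<pS$. Put $k=\lfloor s/S\rfloor$. There are a set $I\subset\Z_p$ with $p/k\le|I|\le10p/k$ and a nonzero function $\varphi$ supported in $I$, such that $k$ frequencies carry at least half of the $\ell^1$-norm of the Fourier coefficients of $\varphi$.

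Indeed, for $k\le10$ take $I=\Z_p$ and $\varphi=1$. Otherwise put $k'=\lfloor(k-1)/2\rfloor$ and $h=\lceil p/k'\rceil$, and let $I$ be the support of $\varphi(u)=\max(1-|u|/h,0)$. The coefficients of $\varphi$ are nonnegative and sum to $1$. For $0<|j|\le p/2$ the $j$-th coefficient is at most $p/(4hj^2)$. So those with $|j|>k'$ sum to at most $1/2$.

Let $H\le\Gamma$ have order $S$, and let $\chi\notin H$ satisfy $p\chi\in H$. Define
\[
B(H,\chi)=\{t\in G:a(t)=1\text{ for all }a\in H,\ \chi(t)=\e^{2\pi\mathrm iu/p}\text{ for some }u\in I\}.
\]
This set has density $\mu=|I|/(pS)$, and $1/s\le\mu\le20/s$. Consider the function equal to $\varphi(u)$ on this set and to zero elsewhere. At least half of the $\ell^1$-norm of its coefficients lies on $k$ cosets of $H$, hence on at most $s$ characters. So if the sample misses some $B(H,\chi)$, the null space property fails.

Fix $p$ and $S$, and give $(H,\chi)$ any probability distribution. Let $B,B'$ be two independent copies of the resulting set, and let $\mu'$ be the density of $B\cap B'$. Apply the Cauchy--Schwarz inequality to the conditional probability, given the sample, that $B$ is missed. It shows that the sample misses some $B$ with probability at least $1/\EV\Omega$, where
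\[
\Omega=\frac{(1-2\mu+\mu')^m}{(1-\mu)^{2m}}\le\e^{4m\mu'},\qquad\Omega=1\ \text{ if }\mu'=\mu^2 .
\]
It remains to find a distribution with $\EV\Omega\le1+C/\ln N$. Let $d$ be the least number of generators of $G$, and put $t_0=\lceil\ln^3N\rceil$.

\paragraph{Case 1: $t_0^{2d+1}\le\Sub(s)^{1/2}$.} Some order $S\le s$ is shared by at least $\Sub(s)/s$ subgroups of $\Gamma$. The number of subgroups of a given order is multiplicative over the primes. In an abelian group of order $p^n$, the number of subgroups of order $p^j$ is symmetric under $j\mapsto n-j$, and it is unimodal by Butler's theorem \cite{But}.

Write $N=\prod p^{n_p}$ and $N^*=\prod p^{\lceil n_p/2\rceil}$, so that $N^*\ge\sqrt N\ge s$. By symmetry we may assume that $S$ divides $N^*$. Multiply $S$ by prime factors of $N^*/S$ for as long as it stays at most $s$. By unimodality the number of subgroups does not decrease. At the end some prime $p$ dividing $N/S$ has $pS>s$. Choose $H$ uniformly among the subgroups of order $S$, with one suitable $\chi$ fixed for each $H$.

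For two copies put $t=[H:H\cap H']=[H':H\cap H']$. If $\chi\notin H+H'$, then $\chi$ is equidistributed over the $p$-th roots of unity on the annihilator of $H+H'$, and so $\mu'\le\mu/t$. Otherwise $p$ divides $t$, and $\mu'\le1/(St)\le\mu p/t$. Thus $\mu'\le\mu/t_0$ unless $t$ or $t/p$ is an integer at most $t_0$.

By proposition \ref{prop:sub}, for a given $H$ this exception occurs for at most $2t_0(Nt_0^d)^2$ subgroups $H'$. It therefore has probability at most $2N^3\Sub(s)^{-1/2}$. If $c$ is small, then $4m\mu\le\frac14\ln\Sub(s)\le\ln^2N$. Using \eqref{eq:many}, we get
\[
\EV\Omega\le\e^{1/\ln N}+2N^3\Sub(s)^{-1/4}\le1+C/\ln N .
\]

\paragraph{Case 2: $t_0^{2d+1}>\Sub(s)^{1/2}$.} Now $\ln\Sub(s)\lesssim d\ln\ln N$, and \eqref{eq:many} gives $d\ge c\ln N/\ln\ln N$. For some prime $p$ the group $\Gamma$ contains $\Z_p^d$. Put $r=\lfloor\log_ps\rfloor$ and $r'=\min(r,\lfloor d/2\rfloor)$. Counting subspaces gives $\Sub(s)\ge p^{r'd/2}$, so $r'\lesssim\ln\ln N$. For large $N$ it follows that $r=r'$ and $r+1\le d/4$.

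Choose $r+1$ linearly independent elements of $\Z_p^d$ uniformly at random. Let $H$ be the span of the first $r$ of them, and let $\chi$ be the last. For two copies, let $j$ be the dimension of the intersection of the two spans of all $r+1$ elements. By a union bound over subspaces, a given value $j\ge1$ has probability at most
\[
p^{j(r+1)}\,p^{j(r+1-d)}\le p^{-jd/2}.
\]

Evaluate the characters at a uniform point of $G$. Given the values of the first family, the values of the second are uniform on a coset of codimension $j$ in $\Z_p^{r+1}$. Hence $\mu'=\mu^2$ if $j=0$, and in general $\mu'\le\mu\min(1,\mu p^j)$.

Since $\cL(s)\le2\ln\Sub(s)\le4d\ln s$, we get for $j\ge1$ and small $c$
\[
4m\mu'\le Cc\,d\ln s\cdot\min(1,p^j/s)\le\tfrac14\,d\ln(p^j).
\]
Therefore
\[
\EV\Omega\le1+\sum_{j\ge1}p^{-jd/4}\le1+C/\ln N,
\]
which completes the proof. \qed

\end{document}
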